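# Exact conditions for the consistency of the relative entropic order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the mixing entropy criterion selects a number of clusters without any penalty. Dumont (2022) proved that this number is consistent when the observation and parameter spaces are compact and the densities lie between $1/C$ and $C$. We remove these restrictions. For two broad classes of models, we show that consistency is decided by a single likelihood ratio $W$: it holds almost surely if and only if $W$ is integrable, and in probability if and only if $t\,\mathbb P(W\ge t)\to0$. We then consider a Gaussian sample and the Gaussian family with covariances bounded from below. The selected order is consistent in probability, but not almost surely, in dimension one. Its error is asymptotically Poisson in dimension two, and it grows like $(\log n)^{d/2-1}$ in dimension $d\ge3$. In the compact setting, the largest possible order is shown to be asymptotically $(2/e)C^2\log C$, whereas the known bound was of order $C^4$.

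**Keywords.** Entropy, Clustering, Classification likelihood, Order selection, Extreme values

## 1 Introduction

Model-based clustering by maximization of the classification likelihood was studied by Bryant (1991) and Celeux and Govaert (1992). Biernacki and Govaert (1997) and Tabor and Spurek (2014) observed that this criterion discards superfluous classes by itself. Dumont (2022) explained the phenomenon by attaching to a distribution $P^\star$ a number $r^\star$, its entropic order relative to a family of densities $\{g_\theta\}$. His Theorems 4.1 and 4.6 state that $r^\star$ is finite and that, if all optimal decompositions of $P^\star$ have the same size, the empirical order $r^n$ converges to $r^\star$ almost surely. These theorems require compact spaces and densities bounded away from zero. His Remark 2.1 suggests that the assumptions could be weakened, notably for the Gaussian family.

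Several results on related questions allow unbounded data. Gallegos and Ritter (2013) prove strong consistency for elliptical models fitted with a given number of classes, and derive a consistent selection rule from it. For location families, the criterion is the Lagrangian of entropy-constrained quantization (Chou et al., 1989). In that context, Linder (2002) proves consistency of the cost of empirically designed quantizers. György et al. (2003) show that the population optimum has finitely many codewords for light tails and infinitely many for heavy tails. For the maximum a posteriori partition of a Dirichlet process mixture, Rajkowski (2019) shows that the number of clusters stays bounded for bounded data and can diverge otherwise. Finally, it is known that a sufficiently remote observation receives a component of its own (Hennig, 2004).

In this paper we determine when $r^n$ converges to a finite $r^\star$, with no prior bound on the number of classes. The answer involves the ratio
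$$W(z)=\frac{\max_\theta g_\theta(z)}{\max_x\nu^\star_xg_{\theta^\star_x}(z)},$$
where $(\nu^\star_x,\theta^\star_x)_x$ is optimal for $P^\star$. The necessary and sufficient conditions on $W$ are those of Kolmogorov's strong law and of Feller's weak law of large numbers. We prove them for families whose members have comparable tails, which include Dumont's setting, and for smooth families with a polynomially identified optimum. A sufficient condition is proved without either restriction, for ergodic data. All the results concern global minimizers of the criterion.

Section 2 extends the criterion to countably many classes and gives the optimality conditions used throughout. Section 3 contains the consistency theorems and the sharp bound on the order in the compact setting. Section 4 treats the Gaussian family. The two longest proofs are postponed to Sections 5 and 6.

## 2 Setting and mixing entropy

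### 2.1 Definitions and assumptions

Let $\mathbb Z$ be a measurable space whose points are measurable, and let $\{g_\theta,\theta\in\Theta\}$ be positive probability densities with respect to a measure $\lambda$. The observations $(Z_i)_{i\ge1}$ form a stationary ergodic sequence with marginal $P^\star$, and $P^n$ is the empirical distribution of $Z_1,\dots,Z_n$. We write $P[h]=\int h\,\mathrm dP$. The positive constants $c,c'$ may change from line to line. The next two assumptions hold throughout.

**A1** $\Theta$ is a locally compact separable metric space. For every $z$, the map $\theta\mapsto g_\theta(z)$ is continuous and vanishes at infinity.

The envelope $\bar g=\max_\theta g_\theta$ is then finite and measurable.

**A2** $\log\bar g$ is $P^\star$-integrable, and so is $\log g_\theta$ for at least one $\theta$.

**Remark 2.1.** We call *compact setting* the framework of Dumont (2022): $\Theta$ is compact, $\mathbb Z$ is a compact metric space, $\theta\mapsto g_\theta$ is continuous into $\mathcal C(\mathbb Z)$ with the uniform norm, and $1/C\le g_\theta\le C$. Once $\Theta$ is identified with its image in $\mathcal C(\mathbb Z)$, A1–2 hold for every $P^\star$.

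### 2.2 The criterion with countably many classes

Let $P$ be $P^\star$ or $P^n$. The mixing entropy of a decomposition $P=\sum_{x\le r}\nu_xG_x$ is
$$-\sum_x\nu_x\log\nu_x+\sum_x\nu_x\inf_\theta G_x[-\log g_\theta].\tag{1}$$
As in Chou et al. (1989) and Tabor and Spurek (2014), we eliminate the $G_x$ by sending each point to its best class. As in György et al. (2003), we allow countably many classes.

Let $\Theta\cup\{\infty\}$ be the one-point compactification of $\Theta$, and set $g_\infty=0$. A *model* is a sequence $\omega=(\nu_x,\theta_x)_{x\ge1}$ with $\nu_1\ge\nu_2\ge\dots\ge0$, $\sum_x\nu_x\le1$ and $\theta_x\in\Theta\cup\{\infty\}$. Unsorted lists are identified with models by sorting. The *order* $|\omega|$ is the number of positive weights. With the product topology, the set $\mathcal M$ of models is compact and metrizable. Define
$$f_\omega=\max_x\nu_xg_{\theta_x},\qquad W_\omega=\bar g/f_\omega\ge1,\qquad \mathbb H_P(\omega)=-P[\log f_\omega].$$
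Since $\nu_x\le1/x$, the map $\omega\mapsto f_\omega(z)$ is continuous for each $z$. The *cell* $A_x$ is the set of points at which $x$ is the first index attaining the maximum. We denote by $\mathcal M(P)$ the set of minimizers of $\mathbb H_P$, and write $\mathcal M^\star=\mathcal M(P^\star)$ and $\mathcal M^n=\mathcal M(P^n)$.

**Proposition 2.2.** *The set $\mathcal M(P)$ is nonempty and compact. If $\omega\in\mathcal M(P)$, then $P(A_x)=\nu_x$ for all $x$, and $\theta_x\neq\infty$ whenever $\nu_x>0$.*

*Proof.* We have $\mathbb H_P(\omega)=P[\log W_\omega]-P[\log\bar g]$. This function is lower semicontinuous by Fatou's lemma, and finite somewhere by A2. The first claim follows.

For a minimizer, $f_\omega$ is positive everywhere, so $A_x$ is empty if $\nu_x=0$ or $\theta_x=\infty$. Replacing each $\nu_x$ by $p_x=P(A_x)$ lowers $\mathbb H_P$ by at least $\sum_xp_x\log(p_x/\nu_x)$. This sum is positive unless $p=\nu$. ∎

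The relative entropic order and its empirical version are
$$r^\star=\sup_{\omega\in\mathcal M^\star}|\omega|,\qquad r^n=\max_{\omega\in\mathcal M^n}|\omega|\le n.\tag{2}$$

**Remark 2.3.** When finite, these are the orders of Dumont (2022). Indeed, the infima in (1) are attained, again by Fatou's lemma. With the minimizing parameters, (1) equals $-\sum_x\nu_xG_x[\log(\nu_xg_{\theta_x})]$, which is at least $\mathbb H_P((\nu_x,\theta_x)_x)$. Conversely, if $\omega\in\mathcal M(P)$ has finite order, the decomposition $G_x=P(\cdot\mid A_x)$ has mixing entropy at most $\mathbb H_P(\omega)$. So, once $r$ reaches the order in (2), optimal decompositions and optimal models have the same positive weights.

The next lemma collects three consequences of optimality. The first says that a light class must lie in the tail, an idea already used by György et al. (2003).

**Lemma 2.4.** *Let $\omega\in\mathcal M(P)$.*

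*(a) If $\nu_x>0$, then $P(W_\omega\ge1/\nu_x)\ge\nu_x$.*

*(b) If $P(B)=w>0$ and $\theta\in\Theta$, then $\int_B\log\frac{wg_\theta}{ef_\omega}\,\mathrm dP\le0$. In particular, if $P=P^n$, then $W_\omega(Z_i)\le en$ for all $i\le n$.*

*(c) If $P=P^n$ and $Z_i$ is the only observation in $A_x$, then $\bar g(Z_i)\ge en\,\nu_yg_{\theta_y}(Z_i)$ for all $y\ne x$.*

*Proof.* (a) On $A_x$ we have $f_\omega\le\nu_x\bar g$, and $P(A_x)=\nu_x$.

(b) Multiply all weights by $1-w$ and add the class $(w,\theta)$. Optimality gives
$$(1-w)\log(1-w)+\int_B\log(wg_\theta/f_\omega)\,\mathrm dP\le0,$$
and the first term is at least $-w$. For the last claim, take $B=\{Z_i\}$ and a $\theta$ with $g_\theta(Z_i)=\bar g(Z_i)$.

(c) We may assume $N=n\nu_y\ge1$. Transfer the weight $1/n$ of class $x$ to class $y$. Optimality gives
$$N\log(1+1/N)+\log\frac{(N+1)g_{\theta_y}(Z_i)}{g_{\theta_x}(Z_i)}\le0.$$
The claim follows from $(1+1/N)^{N+1}\ge e$. ∎

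A sequence of events has *overwhelming probability* if its probability is $1-O(n^{-q})$ for every $q$. Almost surely, such events occur for all large $n$. For i.i.d. data we use the Marcinkiewicz–Zygmund and Chernoff inequalities in the following forms, valid for $q\ge2$ and $t,a>0$:
$$\mathbb P\big(|P^n[h]-P^\star[h]|>t\big)\le c_q\,P^\star[|h|^q]\,(t\sqrt n)^{-q},\tag{3}$$
$$\mathbb P\big(\mathrm{Bin}(n,p)\ge a\big)\le(enp/a)^a.\tag{4}$$

From now on we fix $\omega^\star=(\nu^\star_x,\theta^\star_x)_x\in\mathcal M^\star$ and write $f^\star=f_{\omega^\star}$ and $W=W_{\omega^\star}$.

**Proposition 2.5.** *Let $U$ be an open set containing $\mathcal M^\star$. Almost surely, $\mathcal M^n\subset U$ for all large $n$. If the data are i.i.d. and $\log W$ has moments of all orders, the inclusion has overwhelming probability.*

*Proof.* We follow Wald (1949). Let $\omega\notin U$. By monotone convergence, there are an open ball $V\ni\omega$ and a constant $T$ such that $h_V=\min(T,\inf_{\omega'\in V}\log W_{\omega'})$ satisfies $P^\star[h_V]>P^\star[\log W]$. Finitely many such balls cover $\mathcal M\setminus U$. If $P^n[h_V]>P^n[\log W]$ for each of them, then $\mathcal M^n\subset U$. The two claims now follow from the ergodic theorem and from (3). ∎

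## 3 Consistency of the relative entropic order

### 3.1 A sufficient condition for ergodic data

Let $r_\star=\min_{\mathcal M^\star}|\omega|$. The following is Assumption A11 of Dumont (2022), except that the order may be infinite.

**A3** All the models in $\mathcal M^\star$ have the same order, that is, $r_\star=r^\star$.

**Theorem 3.1.** *Assume A1–2. Then $\liminf r^n\ge r_\star$ almost surely. Suppose in addition that each model of $\mathcal M^\star$ has an open neighbourhood $V$ such that*
$$P^\star\Big[\sup_{\omega\in V}W_\omega\Big]<\infty.\tag{5}$$
*Then $r^\star<\infty$ and, almost surely, $r^n\le r^\star$ for all large $n$. If A3 also holds, then $r^n\to r^\star$ almost surely.*

*Proof.* For the first claim, apply Proposition 2.5 to $\{\nu_k>0\}$, for each integer $k\le r_\star$.

Under (5), compactness provides an open set $U\supset\mathcal M^\star$ such that $\overline W=\sup_UW_\omega$ is integrable. Choose $T$ such that $h=\overline W\mathbf 1_{\overline W\ge T}$ satisfies $P^\star[h]<1$. By Lemma 2.4(a), if a model of $\mathcal M(P)\cap U$ has a weight in $(0,1/T]$, then $P[h]\ge1$. Hence no model of $\mathcal M^\star$ has such a weight, and $r^\star\le T$.

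Almost surely, for large $n$, we have $P^n[h]<1$ and $\mathcal M^n\subset U\cap\{\nu_{r^\star+1}<1/T\}$. Therefore $\nu_{r^\star+1}=0$ on $\mathcal M^n$. ∎

**Remark 3.2.** Since $f_\omega\ge\nu_1g_{\theta_1}$, Condition (5) holds as soon as $\bar g/\inf_{\theta\in K}g_\theta$ is $P^\star$-integrable for every compact $K\subset\Theta$. In the compact setting this ratio is at most $C^2$. Theorem 3.1 therefore contains Theorems 4.1 and 4.6 of Dumont (2022).

### 3.2 Necessary and sufficient conditions

To obtain equivalences, we must compare the fitted model with $\omega^\star$ at the most extreme observations. Either of the next two assumptions allows this. The first depends only on the family, and it holds in the compact setting.

**A4** For every compact $K\subset\Theta$, the ratio $g_\theta(z)/g_{\theta'}(z)$ is bounded over $\theta,\theta'\in K$ and $z\in\mathbb Z$.

The second is intended for families such as the Gaussian one. When $\Theta\subset\mathbb R^p$ and $r^\star<\infty$, set
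$$\delta(\omega)=\min_\sigma\max_{x\le r^\star}\Big(\big|\log(\nu_{\sigma(x)}/\nu^\star_x)\big|+\big|\theta_{\sigma(x)}-\theta^\star_x\big|\Big)\in[0,\infty],$$
where $\sigma$ ranges over the permutations of $\{1,\dots,r^\star\}$.

**A5** $\Theta\subset\mathbb R^p$, $r^\star<\infty$, and there are $\delta_0,\gamma>0$, $\kappa\ge1$ and a function $M\ge1$ with moments of all orders under $P^\star$ such that:

(a) the optimum is unique up to labels, that is, $\delta=0$ on $\mathcal M^\star$;

(b) $\log W\le M$, and $|\log g_\theta-\log g_{\theta'}|\le M|\theta-\theta'|$ whenever $\theta$ and $\theta'$ are within $\delta_0$ of the same $\theta^\star_x$, $x\le r^\star$;

(c) $\mathbb H_{P^\star}(\omega)-\mathbb H_{P^\star}(\omega^\star)\ge\gamma\,\delta(\omega)^\kappa$ for every model of order $r^\star$ and total weight 1 with $\delta(\omega)\le\delta_0$.

Condition (c) involves only models of the correct order. It holds with $\kappa=2$ when the Hessian is positive definite, as assumed by Pollard (1982) for $k$-means. Any finite $\kappa$ is allowed here.

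Our main result is the following.

**Theorem 3.3.** *Let the data be i.i.d. Assume A1–3 and, if $r^\star<\infty$, assume A4 or A5.*

*(i) The order $r^\star$ is finite and $r^n\to r^\star$ almost surely if and only if $P^\star[W]<\infty$.*

*(ii) The order $r^\star$ is finite and $r^n\to r^\star$ in probability if and only if $tP^\star(W\ge t)\to0$ as $t\to\infty$.*

*(iii) If A5 and the condition in (ii) hold, and if $t\mapsto P^\star(W\ge t)$ is regularly varying at infinity, then*
$$\mathbb P(r^n\ne r^\star)\sim nP^\star(W\ge en).$$

The proof is given in Section 5.

**Remark 3.4.**

1. Consider the Student densities on $\mathbb R^d$ with $a$ degrees of freedom, free location, and scatter matrix $\Sigma\succeq s^2I$ for a fixed $s>0$. They satisfy A1 and A4, and A2 means that $\log(1+|z|)$ is integrable. We have $W\le c(1+|z|)^{a+d}$, with a matching lower bound when $r^\star<\infty$. Under A3, the two conditions of the theorem therefore become $\mathbb E|Z_1|^{a+d}<\infty$ and $t^{a+d}\,\mathbb P(|Z_1|\ge t)\to0$.

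2. Suppose that $P^\star$ has density $g_{\theta^\star}$ and that the parametrization is identifiable. Jensen's inequality gives
$$P^\star[\log(g_{\theta^\star}/f_\omega)]\ge-\log\int f_\omega\,\mathrm d\lambda\ge0.$$
Since the densities are positive, $\int f_\omega\,\mathrm d\lambda<1$ when $|\omega|\ge2$. So the only optimum is the single class $(1,\theta^\star)$, and $P^\star[W]=\int\bar g\,\mathrm d\lambda$. This is the integral of Shtarkov (1987). Under A4 or A5, strong consistency thus holds exactly when the family has finite minimax coding regret.

### 3.3 The largest order in the compact setting

Let $R(C)$ be the supremum of $r^\star$ over all families and distributions of the compact setting with constant $C$. It also bounds $r^n$. Remark 4.5 of Dumont (2022) gives the bound $C^2(C^2-1)$.

**Theorem 3.5.** *With $K=C^2$,*
$$R(C)\le\frac Ke(1+\log K)+\lceil K\rceil,\qquad\text{and}\qquad R(C)\sim\frac{K\log K}{e}\quad\text{as }C\to\infty.$$

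*Proof.* *Upper bound.* Let $\omega\in\mathcal M^\star$ have order $r$, which is finite by Remark 3.2, and put $T_j=\sum_{x\ge j}\nu_x$. Merging the classes $j,\dots,r$ into the class $(T_j,\theta_j)$ cannot improve the criterion. Since $g_{\theta_j}\ge g_{\theta_x}/K$, this gives
$$F_j:=\sum_{x=j}^r\nu_x\log\frac{T_j}{K\nu_x}\le0.$$
The case $j=1$ yields $\nu_1\ge1/K$. For $x\le r$ the cell $A_x$ is nonempty, so $\nu_x\ge\nu_1/K$. We may assume that $k=r-\lceil K\rceil\ge1$, and then $T_{k+1}\ge1/K$.

Using $\log y\ge1-1/y$, we have for $j\le k$
$$F_j-F_{j+1}=\int_{T_{j+1}}^{T_j}\log\frac{et}{K\nu_j}\,\mathrm dt\ge\nu_j\Big(1-\frac Ke\log\frac{T_j}{T_{j+1}}\Big).$$
Divide by $\nu_j$ and sum over $j\le k$. Since $F_j\le0$ and $1/\nu_j$ is nondecreasing, summation by parts gives
$$k-\frac Ke\log K\le\sum_{j=1}^k\frac{F_j-F_{j+1}}{\nu_j}\le-\frac{F_{k+1}}{\nu_k}\le\frac{T_{k+1}}{\nu_k}\log\frac{K\nu_k}{T_{k+1}}\le\frac Ke.$$

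*Lower bound.* Fix $\eta\in(0,1)$, and $J\ge1$ such that $\log(ey)<\eta y$ for all $y\ge J$. For large $K$, set
$$\frac1\beta=\frac{(1-\eta)K}{e}-1,\qquad r=\Big\lfloor\frac1\beta\log\frac K{eJ}\Big\rfloor.$$
Take $\mathbb Z=\Theta=\{1,\dots,r\}$, with $g_a(z)=C$ if $z=a$ and $g_a(z)=1/C$ otherwise. These are densities with respect to a multiple of the counting measure. Let $P^\star$ have masses $p_z\propto e^{-\beta z}$, so that $p_r>eJp_1/K$.

Let $\omega$ be optimal, and let $A$ be a nonempty cell of $\omega$, of weight $w=P^\star(A)$. There is $a\in A$ such that $f_\omega(a)\le Cw$ and $f_\omega=w/C$ on $A\setminus\{a\}$. With $v=ew/K$,
$$\sum_{z\in A}p_z\log\frac{f_\omega(z)}{Cp_z}\le\Delta(A):=\Big(p_a\log\frac{ew}{p_a}-w\Big)+\sum_{z\in A\setminus\{a\}}p_z\log\frac v{p_z}.$$
Comparison with the model $(p_z,z)_{z\le r}$ shows that $\sum_A\Delta(A)\ge0$. Singletons have $\Delta(A)=0$. We claim that every larger cell has $\Delta(A)<0$.

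If $w<Jp_a$, then $v<p_r$. The sum in $\Delta(A)$ is then negative, and the bracket is always nonpositive.

If $w\ge Jp_a$, the bracket is less than $-(1-\eta)w$. The sum equals $v\sum_zt_ze^{-t_z}$, where the numbers $t_z=\log(v/p_z)$ are distinct terms of an arithmetic progression with step $\beta$. On $[0,\infty)$, the function $te^{-t}$ is unimodal, with integral 1 and maximum $1/e$. So the sum is at most $v(1/\beta+1)=(1-\eta)w$, and the claim follows.

All nonempty cells are therefore singletons, and $r^\star=r\sim(1-\eta)K(\log K)/e$. It remains to let $\eta\to0$. ∎

## 4 Entropic order in the Gaussian case

Without a lower bound on the variances, the empirical criterion has infimum $-\infty$ (Dumont, 2022, Section 7). We therefore fix $s>0$ and consider on $\mathbb R^d$ the family
$$\{\mathcal N(\mu,\Sigma):\ \mu\in\mathbb R^d,\ \Sigma\succeq s^2I\}.\tag{6}$$
It satisfies A1 with the constant envelope $\bar g=(2\pi s^2)^{-d/2}$. Assumption A2 holds when $P^\star$ has a second moment.

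**Theorem 4.1.** *Let the data be i.i.d. with a distribution $\mathcal N(\mu^\star,\Sigma^\star)$ in the family (6). Set*
$$\rho=s^{-d}\sqrt{\det\Sigma^\star},\qquad\Lambda_n=\frac{\rho}{e\,\Gamma(d/2)}(\log n)^{d/2-1}.$$
*Then $r^\star=1$, and the following hold.*

*(i) If $d=1$, then $\mathbb P(r^n\ne1)\sim\rho/(e\sqrt{\pi\log n})$. Almost surely, $\liminf r^n=1$ and $\limsup r^n=3$.*

*(ii) If $d=2$, then $r^n-1$ converges in distribution to a Poisson variable of mean $\rho/e$.*

*(iii) If $d\ge3$, then $r^n/\Lambda_n\to1$ in probability.*

The proof is given in Section 6.

**Remark 4.2.**

1. If (6) is restricted to a compact parameter set containing $(\mu^\star,\Sigma^\star)$, then $\int\bar g\,\mathrm d\lambda<\infty$. By Remark 3.4, $r^n\to1$ almost surely in every dimension.

2. For the family (6) and a general $P^\star$, Condition (5) holds if each $\omega\in\mathcal M^\star$ satisfies $P^\star[W_\omega^{1+\eta}]<\infty$ for some $\eta>0$. Indeed, $\omega$ then has finite order by Lemma 2.4(a), so $\log W_\omega\ge c|z|^2-c'$. Hence $W_{\omega'}\le cW_\omega^{1+\eta}$ for all $\omega'$ near $\omega$. In this case Theorem 3.1 applies, and A5 is not needed.

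On the line, the tail condition for convergence in probability is automatic for Gaussian mixtures of finite entropic order.

**Proposition 4.3.** *Let $d=1$, let the data be i.i.d. from a finite Gaussian mixture, and use the family (6). Assume A3, and A5 if $r^\star<\infty$. Then $r^n\to r^\star$ in probability in $\mathbb N\cup\{\infty\}$.*

*Proof.* If $r^\star=\infty$, use the first claim of Theorem 3.1. Otherwise, let $p$ be the density of $P^\star$. For $|t|\ge1$, apply Lemma 2.4(b) with $B=[t,t+1/|t|]$ and $\theta=(t,s^2)$. The oscillations of $\log p$, $\log f^\star$ and $\log g_\theta$ on $B$ are bounded uniformly in $t$, so $p(t)\le c|t|f^\star(t)$.

Near each of $\pm\infty$, the function $\log(p/f^\star)$ is a polynomial up to a bounded term. Being at most $\log|t|+c$, it is bounded above. Thus $p\le cf^\star$, and as $\eta\to0$,
$$P^\star(f^\star\le\eta)\le c\sum_{x\le r^\star}\int_{\{\nu^\star_xg_{\theta^\star_x}\le\eta\}}\nu^\star_xg_{\theta^\star_x}\,\mathrm d\lambda=O\Big(\frac{\eta}{\sqrt{\log(1/\eta)}}\Big).$$
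Since $\bar g$ is constant, Theorem 3.3(ii) applies. ∎

## 5 Proof of Theorem 3.3

Put $u(t)=tP^\star(W\ge t)$, and note that $P^\star[W]<\infty$ implies $u(t)\to0$. If $r^\star=\infty$, then $\omega^\star$ has infinite order by A3, and Lemma 2.4(a) gives $u(1/\nu^\star_x)\ge1$ for all $x$. Both sides of (i) and of (ii) are then false.

We assume from now on that $r=r^\star<\infty$. The classes and cells of index $x>r$ are called *extra*. Write
$$h_\omega=\max_{x\le r}\nu_xg_{\theta_x},\qquad\varepsilon(\omega)=\sum_{x>r}\nu_x.$$
For every $\varepsilon_0>0$, Proposition 2.5 applies to the open set $\{\nu_r>0,\ \sum_{x\le r}\nu_x>1-\varepsilon_0\}$. It shows that
$$|\omega|\ge r\quad\text{and}\quad\varepsilon(\omega)<\varepsilon_0\quad\text{for all }\omega\in\mathcal M^n,\tag{7}$$
almost surely for large $n$, and with overwhelming probability under A5.

We call a model $\omega\in\mathcal M^n$ *$b$-close* if $|\log(h_\omega/f^\star)(Z_i)|\le b$ for all $i\le n$. Under A5 we may take $\delta_0\le1/2$, and we have
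$$|\log(h_\omega/f^\star)|\le\delta(\omega)M\qquad\text{whenever }\delta(\omega)\le\delta_0.\tag{8}$$
We abbreviate $\delta=\delta(\omega)$ and $\varepsilon=\varepsilon(\omega)$.

Extra classes bias the first $r$ classes, and this bias can in turn create extra classes. The first lemma controls this feedback.

**Lemma 5.1.** *Assume A5 and let $b>0$. With overwhelming probability, every $\omega\in\mathcal M^n$ such that*
$$\varepsilon\le8P^n(\delta M>1)+n^{-2/3}\tag{9}$$
*satisfies $\delta\max_{i\le n}M(Z_i)\le b$ and is $b$-close.*

*Proof.* Consider the functions $\log(f_{\omega'}/f^\star)$, where $|\omega'|=r$ and $\delta(\omega')\le\delta_0$. They are bounded in absolute value by $M$. After relabelling, they are $M$-Lipschitz in $(\log\nu'_x,\theta'_x)_{x\le r}$, which ranges over a bounded finite-dimensional set. This set has a $1/n$-net of size polynomial in $n$. Applying (3) with large $q$ to $M$ and to the points of the net, we obtain with overwhelming probability
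$$\sup_{\omega'}\big|(P^n-P^\star)[\log(f_{\omega'}/f^\star)]\big|\le n^{-1/3}.\tag{10}$$
By (3), Markov's inequality and Proposition 2.5, the following also hold with overwhelming probability:
$$P^n[M^{4\kappa}]\le P^\star[M^{4\kappa}]+1,\qquad\max_{i\le n}M(Z_i)\le n^{1/(6\kappa)},\qquad\delta<\delta_1\ \text{ on }\mathcal M^n.$$
Here $\delta_1\in(0,\delta_0/2]$ is a constant to be chosen. We work on these events.

Let $\omega\in\mathcal M^n$, and let $\omega'$ consist of its first $r$ classes, with weights divided by $1-\varepsilon$. Since $1-\varepsilon\ge e^{-\delta}$, we have $\delta(\omega')\le2\delta\le\delta_0$ and $\delta\le\delta(\omega')+2\varepsilon$.

Outside the extra cells, $f_\omega\le f_{\omega'}$. The extra cells have $P^n$-mass $\varepsilon$, and on them
$$\log(f_\omega/f_{\omega'})\le\log(\bar g/h_\omega)\le\log W+\delta M\le2M.$$
By the Cauchy–Schwarz inequality and the optimality of $\omega$,
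$$\mathbb H_{P^n}(\omega')\le\mathbb H_{P^n}(\omega)+c\sqrt\varepsilon\le\mathbb H_{P^n}(\omega^\star)+c\sqrt\varepsilon.$$
Together with (10) and A5(c), this gives $\delta^\kappa\le c(n^{-1/3}+\sqrt\varepsilon)$.

Under (9), Markov's inequality gives $\varepsilon\le c\delta^{4\kappa}+n^{-2/3}$. Hence
$$\delta^\kappa\le c_1(n^{-1/3}+\delta^{2\kappa}),$$
where $c_1$ does not depend on $\delta_1$. Choose $\delta_1$ such that $c_1\delta_1^\kappa\le1/2$. Then $\delta\le cn^{-1/(3\kappa)}$, so $\delta\max_iM(Z_i)\le cn^{-1/(6\kappa)}$, which is at most $b$ for large $n$. We conclude by (8). ∎

**Lemma 5.2.** *Under A4, there is $b>0$ such that, almost surely for large $n$, all models of $\mathcal M^n$ are $b$-close.*

*Under A5, for every $b>0$, with overwhelming probability all models of order $r$ in $\mathcal M^n$ are $b$-close. If moreover $u(t)\to0$, the same holds for all models of $\mathcal M^n$.*

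*Proof.* By A3 and Proposition 2.2, $\mathcal M^\star$ has an open neighbourhood on which $\nu_r$ is bounded away from zero and $\theta_1,\dots,\theta_r$ stay in a compact subset of $\Theta$. Under A4, $|\log(h_\omega/f^\star)|$ is uniformly bounded on this neighbourhood, and Proposition 2.5 applies.

Under A5, it suffices to check (9). This is immediate for models of order $r$, which have $\varepsilon=0$. Suppose that $u(t)\to0$, and let $\omega\in\mathcal M^n$ with $\delta\le\delta_0$. On the extra cells, $h_\omega\le f_\omega\le\varepsilon\bar g$. If $\varepsilon>0$, then (8) gives
$$\varepsilon\le P^n(\delta M>1)+P^n\big(W\ge1/(e\varepsilon)\big).\tag{11}$$
Choose $\varepsilon_0$ such that $2e^2u(t)\le1/4$ for $t\ge1/(e\varepsilon_0)$. For $m\le\varepsilon_0n$, inequality (4) shows that the probability of having at least $m/2$ observations with $W\ge n/(em)$ is at most $2^{-m}$. With overwhelming probability, this happens for no integer $m\in[n^{1/3},\varepsilon_0n]$, and (7) holds. Taking $m=n\varepsilon$, we see that either $\varepsilon<n^{-2/3}$, or the last term of (11) is at most $\varepsilon/2$. In both cases (9) holds. ∎

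**Necessity in (i) and (ii).** If $\omega\in\mathcal M^n$ has order $r$ and is $b$-close, then $f_\omega=h_\omega$, and Lemma 2.4(b) gives
$$\max_{i\le n}W(Z_i)\le e^{1+b}n.\tag{12}$$
Suppose that $r^n\to r$ almost surely. By Lemma 5.2, (12) holds almost surely for large $n$. The second Borel–Cantelli lemma then gives $\sum_nP^\star(W>e^{1+b}n)<\infty$, that is, $P^\star[W]<\infty$.

If $r^n\to r$ in probability, the probability of (12) tends to 1. Hence $nP^\star(W>e^{1+b}n)\to0$, and $u(t)\to0$ by monotonicity of the tail.

**Sufficiency in (i) and (ii).** Assume that $u(t)\to0$, and take $b$ as in Lemma 5.2. Let $B_{n,m}(b)$ be the event that at least $m$ of $Z_1,\dots,Z_n$ satisfy $W\ge e^{-b}n/m$. If a $b$-close model has exactly $m\ge1$ observations in its extra cells, then $h_\omega\le(m/n)\bar g$ at each of them, so $B_{n,m}(b)$ occurs. By (7) and Lemma 5.2, it is enough to exclude these events for $1\le m\le\varepsilon_0n$, for some $\varepsilon_0>0$.

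If $P^\star[W]<\infty$, choose $\varepsilon_0$ such that $h=W\mathbf 1_{W\ge e^{-b}/\varepsilon_0}$ satisfies $P^\star[h]<e^{-b}$. Each of the events implies $P^n[h]\ge e^{-b}$. By the strong law of large numbers, almost surely none of them occurs for large $n$. This proves (i).

In general, (4) gives
$$\mathbb P(B_{n,m}(b))\le\big(e^{1+b}\,u(e^{-b}n/m)\big)^m.\tag{13}$$
Choose $\varepsilon_0$ such that the quantity in parentheses is at most $1/2$ for $m\le\varepsilon_0n$. For each fixed $m$ it tends to 0. By dominated convergence, the sum of (13) over $1\le m\le\varepsilon_0n$ tends to 0. This proves (ii).

**Proof of (iii).** The number $b>0$ is now arbitrary. By Potter's bounds (Bingham et al., 1987, Theorem 1.5.6), there are $a,t_0>0$ such that $u(t')\le c(t/t')^au(t)$ for $t\ge t'\ge t_0$. Thus, for each fixed $k$ and for $\varepsilon_0$ small enough, (13) gives
$$\sum_{k\le m\le\varepsilon_0n}\mathbb P(B_{n,m}(b))\le\sum_{m\ge k}\big(c\,m^au(n)\big)^k2^{k-m}=O\big(u(n)^k\big).\tag{14}$$
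If a $b$-close model has a single observation $Z_i$ in its extra cells, Lemma 2.4(c) gives $W(Z_i)\ge e^{1-b}n$. Using (14) with $k=2$, we obtain for every $q$
$$\mathbb P(r^n\ne r)\le nP^\star(W\ge e^{1-b}n)+O(u(n)^2)+O(n^{-q}).$$
In the other direction, (12) and Lemma 5.2 give
$$\mathbb P(r^n\ne r)\ge(1+o(1))\,nP^\star(W\ge e^{1+2b}n)-O(n^{-q}).$$
Since $u$ is regularly varying and tends to 0, the error terms are $o(u(n))$ for large $q$. Divide by $nP^\star(W\ge en)$, let $n\to\infty$, and then let $b\to0$. ∎

## 6 Proof of Theorem 4.1

We keep the notation of Section 5. By Remark 3.4, $r^\star=1$ and the optimum is unique. Assumption A5 holds with $M=c(1+|z|^2)$ and $\kappa=2$, because the excess criterion in A5(c) is a Kullback–Leibler divergence between Gaussian distributions.

With $Y=(\Sigma^\star)^{-1/2}(Z_1-\mu^\star)$, we have $W(Z_1)=\rho\,e^{|Y|^2/2}$. Since $|Y|^2/2$ has the Gamma distribution with shape $d/2$,
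$$u(t)\sim\frac{\rho}{\Gamma(d/2)}(\log t)^{d/2-1}.\tag{15}$$
By Lemma 2.4(b), in a $b$-close model,
$$\text{every observation with }W>e^{1+b}n\text{ lies in an extra cell.}\tag{16}$$

**Case 1: $d=1$.** Theorem 3.3(iii) and (15) give the equivalent of $\mathbb P(r^n\ne1)$. In particular, $\liminf r^n=1$ almost surely.

For $2^j<n\le2^{j+1}$ we have $B_{n,m}(1)\subset B_{2^{j+1},m}(2)$. By (14), the union of the latter events over $3\le m\le\varepsilon_02^{j+1}$ has probability $O(j^{-3/2})$, which is summable. With (7) and Lemma 5.2, it follows that almost surely, for large $n$, every model of $\mathcal M^n$ is $1$-close and has at most two observations in extra cells. Hence $\limsup r^n\le3$.

Consider now the event that the block $2^j<i\le2^{j+1}$ contains two observations, one on each side of $\mu^\star$, with $W>e^2\,2^{j+1}$. These events are independent, and by (15) they have probability at least $c/j$ for large $j$. Almost surely, infinitely many of them occur.

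At the corresponding times $n=2^{j+1}$, both observations lie in extra cells by (16). Suppose that they share a cell, with parameter $\theta=(\mu,\sigma^2)$. Its weight is $2/n$, so Lemma 2.4(b) gives $g_\theta\ge\bar g/(2e)$ at both points. This forces $\sigma\le2es$ and bounds their distance by a constant. Their distance tends to infinity, so for large $j$ they lie in different cells, and $r^n=3$.

**Case 2: $d\ge2$.** Let $N_n(a)$ be the number of $i\le n$ with $W(Z_i)\ge e^an$. It is binomial, with mean equivalent to $e^{1-a}\Lambda_n$. We show that nearly all observations in extra cells are alone in their cell.

*Step 1: few extreme observations are close to each other.* Put $D=125sd$ and $t_k=n/(2ek)$. Call $Z_i$ *crowded* if, for some $2\le k\le\varepsilon_0n$, it belongs to a set of $k$ observations that all satisfy $W\ge t_k$ and all lie within distance $D$ of $Z_i$. Let $V_n$ be the number of crowded observations.

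A sphere meets a ball of fixed radius in a set of bounded area. Integrating in polar coordinates for $Y$, we get, uniformly in $z$ and for large $t$,
$$\mathbb P\big(W(Z_1)\ge t,\ |Z_1-z|\le D\big)\le c\int_{\sqrt{2\log(t/\rho)}}^\infty e^{-y^2/2}\,\mathrm dy\le\frac{c'}{t\sqrt{\log t}}.$$
Condition on $Z_i$ and apply (4) to the other observations. With (15), this gives
$$\mathbb EV_n\le c\,(\log n)^{d/2-1}\sum_{2\le k\le\varepsilon_0n}k\Big(\frac{c'}{\sqrt{\log t_k}}\Big)^{k-1}.$$
Fix $\varepsilon_0$ small enough for the ratio in parentheses to be at most $1/2$ throughout the sum. For $k\le\sqrt n$ this ratio is $O((\log n)^{-1/2})$, and the terms with $k>\sqrt n$ contribute $O(\sqrt n\,2^{-\sqrt n})$. Hence
$$\mathbb EV_n=O\big((\log n)^{(d-3)/2}\big)=o(\Lambda_n).\tag{17}$$

*Step 2: extra cells with several observations contain crowded ones.* Let $\omega\in\mathcal M^n$ with $\delta\le\delta_0$ and $\varepsilon<\varepsilon_0$. Call $Z_i$ *regular* if $\delta M(Z_i)\le1$. Consider an extra cell with $m\ge1$ observations and parameter $(\mu,\Sigma)$. Let $\sigma_1^2,\dots,\sigma_d^2$ be the eigenvalues of $\Sigma$, and put $v=\prod_j(\sigma_j/s)\ge1$. On this cell, $h_\omega\le f_\omega\le m\bar g/(nv)$. Lemma 2.4(b) and (8) then give
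$$v\le em,\qquad\text{and}\qquad W\ge\frac{nv}{em}\ \text{ at the regular observations of the cell.}\tag{18}$$

Suppose that $m\ge2$ and that fewer than $m/8$ observations of the cell are irregular. We claim that at least $m/2$ of its observations are crowded.

Replacing $\Sigma$ by $t\Sigma$ with $t>1$ cannot increase the likelihood of the cell. Differentiating at $t=1$ shows that the average of $|\Sigma^{-1/2}(Z_i-\mu)|^2$ over the cell is at most $d$. So more than $3m/4$ of its observations are regular and satisfy $|\Sigma^{-1/2}(Z_i-\mu)|^2\le8d$. We retain only those.

They lie in a box, aligned with the eigenvectors of $\Sigma$, with sides $2\sqrt{8d}\,\sigma_j$. Cut the $j$-th side into $\lceil\sigma_j/(8es)\rceil$ equal parts. This produces $L$ small boxes, each of diameter at most $16\sqrt8\,e\,sd\le D$. Each factor $\lceil\sigma_j/(8es)\rceil$ is at most $\sigma_j/s$, and is at most $\sigma_j/(4es)$ if it exceeds 1. Thus $L=1$ or $L\le v/(4e)$.

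If $L=1$, the $k>3m/4$ retained observations share a small box. Then $k\ge2$, and they satisfy $W\ge t_k$ by (18).

If $L\le v/(4e)$, the small boxes with at most $em/v$ retained observations contain at most $m/4$ of them in total. So more than $m/2$ lie in small boxes with $k>em/v\ge1$ retained observations. Again $k\ge2$, and $W\ge t_k$ by (18).

In both cases $k\le m\le\varepsilon_0n$, and the claim is proved.

*Step 3: conclusion.* The extra cells in which at least one eighth of the observations are irregular contain at most $8nP^n(\delta M>1)$ observations in total. Every other extra cell is either covered by the claim, or contains a single regular observation, which has $W\ge n/e$ by (18). Therefore
$$n\varepsilon\le8nP^n(\delta M>1)+2V_n+N_n(-1).$$
With probability tending to 1, $2V_n+N_n(-1)\le n^{1/3}$, so that (9) holds on all of $\mathcal M^n$. Fix $b\in(0,1]$. By Lemma 5.1, with probability tending to 1, every model of $\mathcal M^n$ is $b$-close and has only regular observations.

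On this event, the extra cells with $m\ge2$ contain at most $2V_n$ observations in total. An observation that is alone in an extra cell has $W\ge e^{1-b}n$, by Lemma 2.4(c). Together with (16), this gives
$$N_n(1+2b)-2V_n\le r^n-1\le N_n(1-b)+2V_n.$$
The difference $N_n(1-b)-N_n(1+2b)$ has mean $(e^b-e^{-2b}+o(1))\Lambda_n$. Since $b$ is arbitrary, (17) and Markov's inequality show that
$$\frac{r^n-1-N_n(1)}{\Lambda_n}\longrightarrow0\quad\text{in probability.}$$

If $d=2$, then $\Lambda_n=\rho/e$. The integers $r^n-1$ and $N_n(1)$ are thus equal with probability tending to 1, and $N_n(1)$ is asymptotically Poisson with mean $\rho/e$. If $d\ge3$, then $\Lambda_n\to\infty$, and $N_n(1)/\Lambda_n\to1$ in probability by Chebyshev's inequality. ∎

## References

C. Biernacki and G. Govaert. Using the classification likelihood to choose the number of clusters. *Computing Science and Statistics*, 29(2):451–457, 1997.

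N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

P. Bryant. Large-sample results for optimization-based clustering methods. *Journal of Classification*, 8:31–44, 1991.

G. Celeux and G. Govaert. A classification EM algorithm for clustering and two stochastic versions. *Computational Statistics & Data Analysis*, 14:315–332, 1992.

P. A. Chou, T. Lookabaugh and R. M. Gray. Entropy-constrained vector quantization. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 37:31–42, 1989.

T. Dumont. Adaptive clustering by minimization of the mixing entropy criterion. arXiv:2203.11517, 2022.

M. T. Gallegos and G. Ritter. Strong consistency of k-parameters clustering. *Journal of Multivariate Analysis*, 117:14–31, 2013.

A. György, T. Linder, P. A. Chou and B. J. Betts. Do optimal entropy-constrained quantizers have a finite or infinite number of codewords? *IEEE Transactions on Information Theory*, 49:3031–3037, 2003.

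C. Hennig. Breakdown points for maximum likelihood estimators of location-scale mixtures. *Annals of Statistics*, 32:1313–1340, 2004.

T. Linder. Lagrangian empirical design of variable-rate vector quantizers: consistency and convergence rates. *IEEE Transactions on Information Theory*, 48:2998–3003, 2002.

D. Pollard. A central limit theorem for k-means clustering. *Annals of Probability*, 10:919–926, 1982.

Ł. Rajkowski. Analysis of the maximal a posteriori partition in the Gaussian Dirichlet process mixture model. *Bayesian Analysis*, 14:477–494, 2019. arXiv:1606.03275.

Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23:175–186, 1987.

J. Tabor and P. Spurek. Cross-entropy clustering. *Pattern Recognition*, 47:3046–3059, 2014. arXiv:1210.5594.

A. Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20:595–601, 1949.
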